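# A Short Proof of Convergence for a Simplex Branching Method for Non-Convex QCQP Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Gao, Liu and Huang proposed a simplicial branch-and-bound algorithm for minimizing an indefinite quadratic function under convex quadratic constraints. Their main convergence theorem says that it stops with a global $\epsilon$-optimal solution once the selected simplex is small enough. We give a short proof of this theorem under a weaker hypothesis. After squares are completed, any single constraint of the linear relaxation shows that the gap at a simplex is at most its squared diameter. We also show that the iteration bound stated with the theorem is false whenever there are at least two negative eigenvalues, and we prove valid replacements.

**Keywords** Global optimization · Quadratic program · Branch-and-bound · Simplicial bisection

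## 1 Introduction

We study the quadratically constrained quadratic program

$$
({\rm QCQP})\qquad \phi^*:=\min\{\phi(x)=x^TQx+q^Tx:\ x\in\mathcal X\},
$$

where $\mathcal X=\{x\in\mathbb R^n: Ax\le b,\ x\ge0,\ x^TQ_ix+q_i^Tx\le d_i,\ i=1,\dots,p\}$ is compact with nonempty interior. Each $Q_i$ is positive semidefinite, and $Q$ is symmetric and indefinite with $r$ negative eigenvalues. The spectral decomposition gives $Q=Q_+-C^TC$, with $Q_+$ positive semidefinite and $C\in\mathbb R^{r\times n}$ of rank $r$. Thus

$$
\phi(x)=f_0(x)-\|Cx\|^2,\qquad f_0(x):=x^TQ_+x+q^Tx. \tag{1}
$$

A point $x\in\mathcal X$ is a *global $\epsilon$-optimal solution* if $\phi(x)\le\phi^*+\epsilon$.

The problem is NP-hard already for $r=1$ [1]. For small $r$, however, it can be approximated by subdividing only the range of $Cx$. Vavasis [2] did so for linear constraints, using the second-order error of affine interpolation. Luo et al. [3] combined branching with an alternating method, and Cen and Xia [4] used a biconvex reformulation. Zhang et al. [5] applied rectangular branching to the outcome-space problem

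$$
\min_{(y_0,z)\in\mathcal Y}\ \nu(y_0,z):=y_0-\|z\|^2,\qquad 
\mathcal Y:=\{(y_0,Cx):x\in\mathcal X,\ f_0(x)\le y_0\le y_0'\}, \tag{2}
$$

where $y_0'\ge\max_{\mathcal X}f_0$. The best choice of $y_0$ is always $f_0(x)$. Hence (2) has optimal value $\phi^*$, and $x$ is $\epsilon$-optimal for QCQP exactly when $(f_0(x),Cx)$ is $\epsilon$-optimal for (2). We therefore work with $x$ throughout.

In [6], the same authors introduced a simplicial algorithm for (2), called OSSBBA. Their convergence theorem [6, Theorem 3] rests on the estimate $UB-LB(S)\le4d_S\,d(S)$. Here $UB$ is the best value found, $LB(S)$ is the lower bound on a simplex $S$, $d(S)$ is its diameter, and $d_S$ is the largest norm of a vertex. Their proof, the only one we know, takes an optimal solution of the relaxation and averages all the constraints with its weights. It then rearranges the resulting sums and estimates differences of squared norms.

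We prove all the conclusions of that theorem from the sharper estimate

$$UB-LB(S)\le d(S)^2.$$

It comes from a single constraint, and no result of [6] is used. The function $h$ in our proof is not new. It is Toland's dual objective [7], it underlies the biconvex viewpoint of [3, 4], and the square in its definition also occurs in the calculation in [6]. The simplification comes from completing a second square, between pairs of vertices.

An iteration bound is also stated in [6, Theorem 4]. We give a counterexample to it, and obtain valid bounds from the bisection results of Kearfott [8], Adler [9] and Maubach [10].

Section 2 estimates the relaxation. Section 3 states the algorithm, proves the convergence theorem, and then treats the iteration count. Section 4 concludes. The whole proof of the convergence theorem consists of Theorems 1 and 2.

## 2 Relaxation

We first fix notation. For a simplex $S\subset\mathbb R^r$ with vertices $v^1,\dots,v^{r+1}$, put

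$$
d(S):=\max_{i,j}\|v^i-v^j\|,\qquad d_S:=\max_i\|v^i\|,\qquad
\phi^*(S):=\min\{\phi(x):x\in\mathcal X,\ Cx\in S\},
$$

with $\min\emptyset=+\infty$. Thus $\phi^*(S)$ is the optimal value of (2) restricted to $z\in S$. Let $\triangle_r:=\{w\in\mathbb R^{r+1}:w\ge0,\ \sum_jw_j=1\}$.

For $\lambda\in\mathbb R^r$, let $x_\lambda$ be any optimal solution of the convex problem

$$
({\rm CP}_\lambda)\qquad \mu_\lambda:=\min_{x\in\mathcal X}\{f_0(x)-2\lambda^TCx\}.
$$

By (1),

$$
h(\lambda):=\mu_\lambda+\|\lambda\|^2=\min_{x\in\mathcal X}\{\phi(x)+\|\lambda-Cx\|^2\}, \tag{3}
$$

and this minimum is attained at $x_\lambda$. The lower bound used in [6] is the value of the linear program

$$
\begin{aligned}
LB(S):=\min_{y_0\in\mathbb R,\ w\in\triangle_r}\ \ &y_0-\sum_jw_j\|v^j\|^2\\
{\rm s.t.}\ \ &y_0-2\sum_jw_j(v^i)^Tv^j\ge\mu_{v^i},\quad i=1,\dots,r+1.
\end{aligned} \tag{4}
$$

**Theorem 1** *For every simplex $S$ and every vertex $v^i$ of $S$,*

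$$\phi(x_{v^i})-d(S)^2\le LB(S)\le\phi^*(S).$$

*Proof* Eliminate $y_0$ from (4) and use $2(v^i)^Tv^j-\|v^j\|^2=\|v^i\|^2-\|v^i-v^j\|^2$. This gives

$$
LB(S)=\min_{w\in\triangle_r}\ \max_i\Big\{h(v^i)-\sum_jw_j\|v^i-v^j\|^2\Big\}. \tag{5}
$$

By (3), $h(v^i)\ge\phi(x_{v^i})$, and the sum in (5) is at most $d(S)^2$. This proves the left inequality.

Now let $x\in\mathcal X$ and $Cx=\sum_jw_jv^j$ with $w\in\triangle_r$. For every $i$, (3) and the convexity of the squared norm give

$$h(v^i)\le\phi(x)+\|v^i-Cx\|^2\le\phi(x)+\sum_jw_j\|v^i-v^j\|^2.$$

Hence $LB(S)\le\phi(x)$ by (5). ∎

## 3 Algorithm

### 3.1 Simplicial bisection method

Let $\underline y_i$ and $\overline y_i$ be the minimum and maximum of $(Cx)_i$ on $\mathcal X$, and put $\delta:=\overline y-\underline y$. Each $\delta_i$ is positive, because $\mathcal X$ has interior points. The initial simplex is

$$
S_0:=\Big\{z\ge\underline y:\ \sum_{i=1}^r\frac{z_i-\underline y_i}{\delta_i}\le r\Big\}.
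$$

Its vertices are $\underline y,\ \underline y+r\delta_1e_1,\dots,\underline y+r\delta_re_r$, where the $e_i$ are the coordinate vectors. It contains the box $[\underline y,\overline y]$, and so it contains $Cx$ for every $x\in\mathcal X$.

To *bisect* a simplex along an edge $\{v,v'\}$, put $\eta=(v+v')/2$. One child is obtained by replacing $v$ with $\eta$, and the other by replacing $v'$ with $\eta$. Their union is the parent. OSSBBA bisects a longest edge, with ties broken arbitrarily.

### 3.2 Simplicial branch-and-bound algorithm

In our notation, the algorithm of [6] is as follows. The quantity printed as $\nu(\eta)$ in its Step 3 is read as the value of the new feasible point, $\phi(x_\eta)$.

**Algorithm (OSSBBA)**

- **Step 0.** Fix $\epsilon>0$. Solve ${\rm CP}_v$ at each vertex $v$ of $S_0$. Let $x^*$ be a solution so found with the least value of $\phi$, and put $UB:=\phi(x^*)$. Compute $LB(S_0)$, and put $\Xi:=\{S_0\}$ and $k:=0$.
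- **Step 1.** If $UB-LB(S_k)\le\epsilon$, stop and return $x^*$.
- **Step 2.** Bisect $S_k$ at the midpoint $\eta$ of a longest edge.
- **Step 3.** Solve ${\rm CP}_\eta$. If $\phi(x_\eta)<UB$, put $x^*:=x_\eta$ and $UB:=\phi(x_\eta)$.
- **Step 4.** Remove $S_k$ from $\Xi$. For each child $S$, compute $LB(S)$. Discard $S$ if $UB-LB(S)\le\epsilon$, and otherwise add it to $\Xi$.
- **Step 5.** If $\Xi=\emptyset$, stop and return $x^*$.
- **Step 6.** Choose $S_{k+1}\in\Xi$ with the least lower bound, increase $k$ by one, and go to Step 1.

Part (c) of the next theorem contains [6, Theorem 3].

**Theorem 2** *Let $\epsilon>0$.*

*(a) Whenever OSSBBA stops, $x^*$ is a global $\epsilon$-optimal solution.*

*(b) No simplex $S$ with $d(S)^2\le\epsilon$ is bisected.*

*(c) Suppose that in Step 1 we have $d(S_k)\le\epsilon/(4d_{S_k})$, or merely $d(S_k)^2\le\epsilon$. Then OSSBBA stops there with a global $\epsilon$-optimal solution, and $\phi^*(S_k)-LB(S_k)\le\epsilon$.*

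*Proof* (a) At termination, the discarded simplices and the members of $\Xi$ cover $S_0$. All of them satisfy $UB-LB(S)\le\epsilon$, since $UB$ never increases and Step 1 tests the least lower bound in $\Xi$. One of them contains $Cx$ for an optimal $x$. For that simplex, Theorem 1 gives $UB\le LB(S)+\epsilon\le\phi^*+\epsilon$.

(b) When $LB(S)$ is computed, we already have $UB\le\phi(x_v)$ for the vertices $v$ of $S$. From then on, Theorem 1 gives

$$UB-LB(S)\le d(S)^2. \tag{6}$$

So a simplex with $d(S)^2\le\epsilon$ satisfies the tests of Steps 1 and 4, and cannot reach Step 2.

(c) The first hypothesis implies the second, because $d(S_k)\le2d_{S_k}$. By (6) the algorithm stops, and (a) applies. A child this small would have been discarded in Step 4, so $S_k=S_0$. Hence $\phi^*(S_k)=\phi^*\le UB\le LB(S_k)+\epsilon$. ∎

*Remark 1* The estimate (6) holds at every generated simplex, and its right side is at most half the bound $4d_S\,d(S)$ of [6]. The observation $S_k=S_0$ is used only to justify $\phi^*(S_k)\le UB$, an inequality also used in [6]. That inequality is false for general simplices: if $S$ misses $C\mathcal X$, then $\phi^*(S)=+\infty$.

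*Remark 2* The proof is valid whichever edge is chosen in Step 2.

We now turn to the number $N$ of iterations, that is, of bisections. In [6, Theorem 4] it is asserted that an $\epsilon$-optimal solution is obtained within $\lfloor B\rfloor$ iterations, where

$$
B:=\frac{\prod_{i=1}^r\delta_i}{\sqrt{r+1}}\left(\frac{8\sqrt2\,r\,\bar d}{\epsilon}\right)^r
$$

and $\bar d$ is meant to be the largest norm on $S_0$. We take $\bar d:=d_{S_0}$. The formula for $\bar d$ in [6] omits the vertex $\underline y$, but the two definitions agree in the following example.

**Theorem 3** *For every $r\ge2$ and every integer $K\ge0$, there are an instance of QCQP and an $\epsilon>0$ such that $B<1$, while no point found in Step 0 or in the first $K$ iterations is $\epsilon$-optimal.*

*Proof* Let $n=r+1$ and $0<\tau\le1$, and take

$$
\phi(x)=2x_n^2-\tfrac23x_1-\sum_{i=1}^rx_i^2,\qquad
\mathcal X=\{x:\ 0\le x_1\le x_n\le1,\ \ 0\le x_i\le\tau\ \ (2\le i\le r)\}.
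$$

Then $Cx=(x_1,\dots,x_r)$, $\underline y=0$, $\delta=(1,\tau,\dots,\tau)$ and $\bar d=r$. Since $x_n\ge x_1\ge0$ on $\mathcal X$,

$$\phi^*=-\tfrac19-(r-1)\tau^2,\qquad \phi(x)-\phi^*\ge\left(x_1-\tfrac13\right)^2\quad(x\in\mathcal X).$$

In ${\rm CP}_\lambda$, the pair $(x_1,x_n)$ minimizes $2x_n^2-(\frac23+2\lambda_1)x_1$. For $\lambda_1\ge0$ this forces $x_n=x_1$ and

$$x_1-\tfrac13=\min\left\{\tfrac23,\ \tfrac12\left(\lambda_1-\tfrac13\right)\right\}.$$

The vertices of $S_0$ have first coordinate $0$ or $r$. So for each vertex $\lambda$ present after at most $K$ bisections, $2^K\lambda_1$ is a nonnegative integer. It follows that $|\lambda_1-\frac13|\ge2^{-K}/3$, and therefore $\phi(x_\lambda)-\phi^*\ge4^{-K}/36$, whatever $\tau$ is.

Put $\epsilon=4^{-K}/40$. Then $B=\tau^{r-1}(8\sqrt2r^2/\epsilon)^r/\sqrt{r+1}$ is less than $1$ for small $\tau$. ∎

*Remark 3* A concrete case is $r=2$, $K=0$, $\epsilon=1/40$ and $\tau=10^{-7}$, where $B<0.19$. Since $K$ is arbitrary, no multiplicative or additive constant depending only on $r$ repairs the bound. The volume comparison in [6] bounds from below the number of small simplices needed to cover $S_0$, whereas an upper bound is required.

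A valid count follows from Theorem 2(b) and the rate at which diameters decrease. Besides the longest-edge rule, we consider the *cyclic rule* of Maubach [10]. Under this rule a simplex is an ordered list $(u^0,\dots,u^r)$ with a tag $s\in\{1,\dots,r\}$. It is bisected at $\eta=(u^0+u^s)/2$ into

$$
(u^0,\dots,u^{s-1},\eta,u^{s+1},\dots,u^r)\quad\text{and}\quad(u^1,\dots,u^s,\eta,u^{s+1},\dots,u^r).
$$

Both children receive the tag $s-1$, or $r$ if $s=1$. The simplex $S_0$ has tag $r$ and the vertex order of Sect. 3.1.

Part (a) of the next lemma is due to Kearfott [8], and part (b) rests on [9, 10].

**Lemma 1** *Let $S$ arise from $S_0$ by $rt$ successive bisections, where $t\ge0$ is an integer.*

*(a) Under the longest-edge rule, $d(S)\le(\sqrt3/2)^t\,d(S_0)$.*

*(b) Under the cyclic rule, and under the longest-edge rule when $r\le2$, we have $d(S)\le2^{-t}\cdot2r\|\delta\|$.*

*Proof* (a) It suffices to follow $r$ bisections from a simplex $S'$ of diameter $D$. Call an edge *long* if its length exceeds $\sqrt3D/2$. If $\eta$ is the midpoint of a longest edge $\{v,v'\}$ of the current simplex and $u$ is any of its vertices, then

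$$
\|u-\eta\|^2=\tfrac12\|u-v\|^2+\tfrac12\|u-v'\|^2-\tfrac14\|v-v'\|^2\le\tfrac34\|v-v'\|^2\le\tfrac34D^2.
$$

So no long edge is ever created, and every long edge joins two vertices of $S'$. While a long edge remains, each bisection removes a vertex of $S'$. As $S'$ has $r+1$ vertices, no long edge survives $r$ bisections.

(b) Follow $r$ cyclic bisections from $(u^0,\dots,u^r)$ with tag $r$. At tag $s$, the first $s+1$ entries form a consecutive run $u^l,\dots,u^{l+s}$ of the starting list. The bisection writes $m^s=(u^l+u^{l+s})/2$ in position $s$ and drops one end of the run. The final list is $(m^0,\dots,m^r)$, where $m^0$ is the last surviving entry of the run. According to the end dropped,

$$m^s-m^{s-1}=\tfrac12(u^l-u^{l+1})\quad\text{or}\quad m^s-m^{s-1}=\tfrac12(u^{l+s}-u^{l+s-1}).$$

Each adjacent pair of the starting list occurs here exactly once. Thus $r$ bisections halve the consecutive differences, up to order and sign.

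Every edge vector of $S$ is therefore $2^{-t}$ times a signed sum of distinct consecutive differences of $S_0$. These differences are $r\delta_1e_1$ and $r(\delta_ie_i-\delta_{i-1}e_{i-1})$ for $2\le i\le r$. The $i$th coordinate of such a sum has absolute value at most $2r\delta_i$, which gives the bound.

For $r=1$ the two rules coincide. For $r=2$ we use Adler's theorem [9]: $2t$ successive longest-edge bisections of a triangle of diameter $D$ leave diameter at most $\sqrt3\,2^{-t}D$. Here $D=d(S_0)=2\|\delta\|$, and $2\sqrt3\le4$. ∎

**Theorem 4** *OSSBBA stops with a global $\epsilon$-optimal solution after finitely many iterations, and their number $N$ satisfies the following bounds.*

*(a) For every $r$,*

$$N\le2^r\left(\frac{d(S_0)^2}{\epsilon}\right)^{\gamma r},\qquad\gamma:=\frac{\ln2}{\ln(4/3)}<2.41.$$

*(b) If $r\le2$, or if $r$ is arbitrary and Step 2 uses the cyclic rule instead, then*

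$$N\le\left(\frac{4r\|\delta\|}{\sqrt\epsilon}\right)^r.$$

*In these cases $N\le\lfloor B\rfloor$ whenever $\prod_i\delta_i\ge\epsilon^{r/2}$.*

*Proof* Suppose that for all $t\ge0$, $rt$ successive bisections leave diameter at most $D\theta^t$, where $0<\theta<1$. If $D\le\sqrt\epsilon$, then $N=0$ by Theorem 2(b). Otherwise put $t=\lceil\log_{1/\theta}(D/\sqrt\epsilon)\rceil$. By Theorem 2(b) and Remark 2, every bisected simplex has depth less than $rt$ in the binary tree of bisections. Hence

$$N<2^{rt}\le2^r\left(D/\sqrt\epsilon\right)^{r\ln2/\ln(1/\theta)}.$$

Lemma 1 supplies $(D,\theta)=(d(S_0),\sqrt3/2)$ for (a) and $(D,\theta)=(2r\|\delta\|,1/2)$ for (b). Optimality follows from Theorem 2(a).

Finally, $\|\delta\|\le2\bar d$ because $\underline y,\overline y\in S_0$, and $r+1\le2^r$. If $\prod_i\delta_i\ge\epsilon^{r/2}$, then

$$B\ge\Big(\prod_i\delta_i\Big)\left(\frac{8r\bar d}{\epsilon}\right)^r\ge\left(\frac{4r\|\delta\|}{\sqrt\epsilon}\right)^r\ge N.$$

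Since $N$ is an integer, $N\le\lfloor B\rfloor$. ∎

*Remark 4* For $r=1$ the bound $N\le\lfloor B\rfloor$, with $\bar d=d_{S_0}$, holds unconditionally, since $\delta_1<\sqrt\epsilon$ gives $N=0$. By Theorem 3, this is the only such value of $r$.

## 4 Conclusions

The identity (5) gives both the validity of the lower bound and a gap of at most $d(S)^2$. The convergence theorem of [6] follows in full, under the weaker hypothesis $d(S)^2\le\epsilon$.

The iteration bound stated in [6] is false for every $r\ge2$. For a fixed instance, we proved the bound $O(\epsilon^{-r/2})$ when $r\le2$, and for all $r$ under the cyclic rule. For the unmodified algorithm with $r\ge3$, we proved only $O(\epsilon^{-2.41r})$, and we have not decided whether the order $O(\epsilon^{-r})$ holds with a different constant. An argument that assumes uniformly well-shaped simplices cannot settle this, because longest-edge bisection can degenerate in dimension three and above [11, 12].
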